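\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\title{\textbf{The Loss Ratio of Interpolating Linear Classifiers\\ Throughout Training}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chatterji and Long showed that, when gradient descent fits $n$ noisy examples
in $p\gtrsim n^2\log n$ dimensions, the losses of any two examples stay within
a constant factor of each other. We ask at what point of training these losses
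are most unequal. For their data model we give a closed-form approximation to
the loss of every example at every iteration, valid once $p\gtrsim n\log n$.
It shows that the ratio is largest at the end, up to lower-order terms. For
Gaussian classes we find the sharp threshold for a bounded ratio, which is
$p=2n\log n$ for weak signals and depends on the noise rate for strong ones.
The answer changes if the labels are corrupted after the sample is seen. The
final ratio can then be $1+o(1)$ while the ratio during training reaches
$\exp(\Theta(n^{3/2}/p))$, and this exponent is optimal. Keeping the ratio
bounded against every such corruption takes order $n^2$ dimensions, with a
constant that we determine.
\end{abstract}

\section{Introduction}
A linear classifier with many parameters can fit mislabeled data and still
predict well. This is puzzling for training with the exponential loss, since
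each example enters the gradient with weight equal to its current loss, and a
few mislabeled examples might be expected to take over. Chatterji and Long
\cite{CL} showed that in high dimension they do not. If $L_i(t)$ is the loss of
example $i$ after $t$ steps of gradient descent, they proved that the
\emph{loss ratio}
\[
A_t:=\max_{i,j}\frac{L_i(t)}{L_j(t)}
\]
is at most a constant for all $t$. Their proof needs the dimension $p$ to be at
least of order $n^2\log n$, where $n$ is the sample size.

Their stated concern was the influence of noisy examples late in training. The
late behavior is the accessible part: the normalized losses converge to the
dual variables of the maximum margin classifier. This suggests a question that,
to our knowledge, has not been asked.
\begin{quote}
\emph{Is the end of training really when the losses are most unequal, or can
the loss ratio overshoot its limit?}
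\end{quote}
The answer depends on who chooses the labels. In the noise model of \cite{CL}
the adversary commits to a rule before the sample is drawn. There we show that
each normalized loss follows a logistic curve, in logarithmic time, from $1$ to
its dual variable, and the ratio does not overshoot. An adversary who sees the
sample can instead hide an exponentially large imbalance in the middle of
training, leaving no trace in the final ratio. For Gaussian classes with a weak
signal and noise level $\eta$, three scales appear:
\begin{center}
\begin{tabular}{l|c|c}
labels flipped & the ratio stays bounded & a bounded limit is not overshot\\ \hline
at random & $p>2n\log n$ & $p>2n\log n$\\
after seeing the sample & $p>4\varphi_\eta^2\,n^2$ & $p\gg n^{3/2}$
\end{tabular}
\end{center}
Here $\varphi_\eta$ is the standard normal density at its upper
$\eta$-quantile.

Our proofs compare training with and without a given example. The two runs
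drift apart forever, but only along the component of that example orthogonal to
all the others. In the remaining directions they stay close for all time. This
reduces the loss of each example to a scalar recursion that can be solved.

\subsection{Related Work}
Loss ratio bounds have been used to analyze other losses \cite{WCHH} and
two-layer networks \cite{FCB,FVBSH}. All bounds that we know of for the whole
trajectory need $p$ to be at least of order $n^2$ on isotropic data. Chatterji
and Long suspected that their requirement on $p$ could be improved, and named
the loss ratio lemma as the bottleneck. Later risk bounds
\cite{WT,CGB,HVZ,TCFB} avoid the lemma by analyzing the final classifier
directly.

The end of training is governed by \emph{support vector proliferation}, the
event that every example is a support vector \cite{MNSBHS}. For isotropic
features and fixed labels it occurs when $p\gtrsim n\log n$ \cite{HMX}, with
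sharp threshold $2n\log n$ in the Gaussian case \cite{ASH}. These results say
nothing about finite times. Behnia, Wang and Thrampoulidis \cite{BWT} showed
that a loss ratio bound implies proliferation. Lai and Muthukumar \cite{LM}
asked about the converse, and whether the quadratic dimension requirement is
tight. Our results answer both questions. Under the noise of \cite{CL},
proliferation and an $n$-independent bound on the ratio have the same
threshold. For labels that depend on the sample they do not, and $n^2$ is
tight.

Section~\ref{s:related} credits the techniques that we borrow.

\section{Definitions, Notation and Assumptions}
\label{s:defs}
The clean data follow the model of \cite{CL}. The label $\ty$ is a uniform
sign and $x=Uq+\ty\mu$, where $U$ is orthogonal and $\mu\in\R^p$. The vector
$q$ is independent of $\ty$ and has independent mean-zero coordinates of
sub-Gaussian norm at most $2$. We assume $\tau:=\E\|q\|^2\ge\kappa p$ for a
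constant $\kappa>0$. In the \emph{Gaussian model}, $q\sim\mathsf N(0,I)$ and
$\tau=p$. We draw $n\ge2$ independent clean examples, and measure the signal by
\[
\rho:=n\|\mu\|^2/\tau .
\]
The observed labels $y_i$ arise in one of two ways.
\begin{itemize}
\item \emph{Oblivious noise of rate $\eta$.} The triples $(x_i,\ty_i,y_i)$ are
i.i.d.\ with $\mathbb P[y_i\ne\ty_i]=\eta$, and $y_i$ may depend arbitrarily on
$(x_i,\ty_i)$. By their coupling lemma, this covers the noise of \cite{CL}.
\emph{Random flips} are the case where $y_i\ty_i$ is independent of
$(x_i,\ty_i)$.
\item \emph{Adaptive noise with budget $\eta$.} An adversary sees the clean
sample and changes at most $\eta n$ labels.
\end{itemize}

Let $R(v):=\sum_i\exp(-y_iv\cdot x_i)$. Gradient descent is $v_0=0$ and
$v_{t+1}=v_t-\alpha\nabla R(v_t)$. We always assume $0<\alpha\le1/(4n\tau)$,
which is the order of step size used in \cite{CL}. Put
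$L_i(t):=\exp(-y_iv_t\cdot x_i)$ and $A_\infty:=\limsup_tA_t$. We measure time
by
\[
T_0:=1,\qquad T_{t+1}:=T_t\exp(\alpha\tau/T_t),
\]
so that $1+\alpha\tau t\le T_t\le1+2\alpha\tau t$. Let
\[
K:=\big(y_iy_j\,x_i\cdot x_j/\tau\big)_{i,j},\qquad u:=K^{-1}\one .
\]
If all $u_i$ are positive, the maximum margin classifier is
$\tau^{-1}\sum_iu_iy_ix_i$, so the $u_i$ are its rescaled dual variables.

For $T\ge1$ and real $u$, define the \emph{logistic curve}
\begin{equation}\label{e:F}
F(T,u):=\Big(T^{-u}+\int_0^{\log T}e^{-u\sigma}\,d\sigma\Big)^{-1},
\quad\text{which equals }\ \frac{u}{1+(u-1)T^{-u}}\ \text{ if }u\ne0 .
\end{equation}
It is nondecreasing in $u$, and
\begin{equation}\label{e:ode}
\frac{\partial\log F}{\partial\log T}=u-F=(u-1)T^{-u}F,\qquad F(1,u)=1 .
\end{equation}
For $u>0$ it moves monotonically from $1$ to $u$. Integrating \eqref{e:ode}
gives, uniformly in $T\ge1$ and $u\in[1/2,2]$,
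\begin{equation}\label{e:taylor}
\log F(T,u)=(1-1/T)(u-1)+O\big((u-1)^2\big).
\end{equation}

Unless stated otherwise, the constants $c,C>0$ depend only on $\kappa$, and
$c_M,C_M$ also depend on $M$. In asymptotic statements $n\to\infty$, $\eta$ is
fixed, $p,\mu,\alpha$ and the noise may depend on $n$, and limits are in
probability. ``With high probability'' means with probability tending to $1$.

\section{Main Results and Their Consequences}
Our first result describes every loss at every iteration.

\begin{theorem}\label{t:main}
Consider oblivious noise of any rate. Let $0<\delta<1/2$ and
$\omega:=\sqrt{n\log(n/\delta)/p}+\rho$. If $\omega+\alpha\tau\le c$, then with
probability at least $1-\delta$ we have $\max_i|u_i-1|\le C\omega$ and
\[
\Big|\log\frac{T_t\,L_i(t)}{F(T_t,u_i)}\Big|\le C(\omega^{3/2}+\alpha\tau)
\qquad\text{for all $i$ and all }t\ge0 .
\]
Moreover $A_\infty\le1+C\omega$ and
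$\sup_tA_t\le A_\infty\exp\big(C(\omega^{3/2}+\alpha\tau)\big)$.
\end{theorem}

Thus the loss ratio lemma of \cite{CL} holds with $n\log(n/\delta)$ in place of
$n^2\log(n/\delta)$. The next result shows that this order is optimal, and
gives the whole curve of the ratio at the critical scale.

\begin{theorem}\label{t:curve}
Consider the Gaussian model with random flips of rate $\eta\in(0,1/2)$. Suppose
$\rho\to0$ and $\sqrt{2n\log n/p}\to\gamma\in(0,\infty)$. For every fixed $M$,
uniformly over the $t$ with $T=T_t\le M$,
\[
A_t=(1+o(1))\,\frac{F(T,1+\gamma)}{F(T,1-\gamma)}
=(1+o(1))\,\frac{1+\gamma}{1-\gamma}\cdot
\frac{1-\gamma T^{\gamma-1}}{1+\gamma T^{-\gamma-1}} ,
\]
where the last expression is read as a limit when $\gamma=1$. If $\gamma<1$,
this holds uniformly over all $t\ge0$, and both $\sup_tA_t$ and $A_\infty$ tend
to $(1+\gamma)/(1-\gamma)$.
\end{theorem}

The limiting curve is bounded for $\gamma<1$, grows like $2\log T$ for
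$\gamma=1$, and grows like $T^{\gamma-1}$ for $\gamma>1$. We can also drop the
requirement $p\gtrsim n\|\mu\|^2$ of \cite{CL}.

\begin{theorem}\label{t:signal}
Consider the Gaussian model with oblivious noise of rate $\eta\in(0,1/2)$.
Suppose $n+\|\mu\|^2=o(p)$, and put
\[
\theta:=1-2\eta,\qquad m:=\frac{\theta\rho}{1+\rho},\qquad
\Gamma^2:=\frac{2n\log n}{p}\cdot\frac{1-\theta m}{(1-m)^2}.
\]
If $\limsup\Gamma<1$, there is a constant $B$ such that $\sup_tA_t\le B$ with
high probability. If $\liminf\Gamma>1$ and the flips are random, then
$A_\infty=\infty$ with high probability.
\end{theorem}

As $\rho\to\infty$ the threshold becomes $p=2\frac{1-\eta}{\eta}\,n\log n$. So
with a strong signal, rarer noise calls for more dimensions.

We turn to adaptive noise, where the ratio can overshoot. We assume that
$n\|\mu\|^4/p$ is bounded by an arbitrary constant. This is the scale of signal
at which learning becomes possible \cite{CGB,HVZ}.

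\begin{theorem}\label{t:over}
Consider the Gaussian model with $p/(n\log n)\to\infty$ and
$n\|\mu\|^4/p\le M$, where $M\ge2$ is fixed. Let $\eta\in(0,1/2]$. With high
probability, both of the following hold.
\begin{enumerate}
\item[(a)] Every labeling with $A_\infty\le M$ satisfies
$\sup_tA_t\le(1+o(1))\,A_\infty\exp(C_M\,n^{3/2}/p)$.
\item[(b)] Some labeling with at most $\eta n$ flips satisfies
\[
A_\infty=1+o(1)\qquad\text{and}\qquad
\sup_tA_t\ge\frac13\exp\Big(\frac{\eta\,n^{3/2}}{7p}\Big).
\]
\end{enumerate}
\end{theorem}

For example, let $p=n^{5/4}$. Under the labeling in (b), every example is a
support vector and the dual variables are asymptotically equal. Yet at one
point of training two losses differ by a factor $\exp(\Omega(n^{1/4}))$.

The proof of the loss ratio lemma in \cite{CL} uses only norms and absolute
inner products, so it applies to all labelings at once. Our last result shows
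that any argument with this property needs quadratic dimension.

\begin{theorem}\label{t:all}
Consider the Gaussian model with $\rho\to0$. Let $\eta\in(0,1/2]$ and suppose
$2\varphi_\eta\,n/\sqrt p\to\Lambda\in(0,\infty)$. Let $A^*$ be the largest
value of $\sup_tA_t$ over labelings with at most $\eta n$ flips. If
$\Lambda<1$, then
\[
A^*\to\frac{1+\Lambda\sqrt{2-\Lambda^2}}{1-\Lambda^2}.
\]
If $\Lambda>1$, then $A^*=\infty$ with high probability.
\end{theorem}

Negating all labels leaves the losses unchanged, so $\eta=1/2$ covers every
labeling. The threshold in that case is $p=(2/\pi)n^2$.

\section{Proof of Theorem~\ref{t:main}}
The losses do not change if we replace $x_i$ by $U^\top x_i/\sqrt\tau$ and
$\alpha$ by $\alpha\tau$. We do so in all proofs, and keep the names
$q_i,\mu,\alpha$ for the transformed objects. Thus $\alpha\le1/(4n)$,
$\|\mu\|^2=\rho/n$ and $\log T_{t+1}-\log T_t=\alpha/T_t$. For a fixed vector
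$b$, the variable $q_i\cdot b$ has sub-Gaussian norm at most $C\|b\|/\sqrt p$.

Let $s_i:=y_i\ty_i$ and $z_i:=y_ix_i=s_i\mu+y_iq_i$. Let $Z$ and $Q$ have rows
$z_i$ and $q_i$, so that $K=ZZ^\top$. Define
\[
w:=Z^\top u,\qquad a_t:=\alpha\sum_{t'<t}L(t')\in\R^n,\qquad
D_t:=v_t-(\log T_t)\,w .
\]
Then $Zw=\one$, $\|w\|^2=\one\cdot u$ and $v_t=Z^\top a_t$.

A superscript $(i)$ marks an object computed without example $i$, using the
same step size. Let $P_i$ be the projection onto the span of
$\{z_j:j\ne i\}$, and put
\[
k_i:=(z_j\cdot z_i)_{j\ne i},\qquad r_i:=\|z_i-P_iz_i\|,\qquad
g_i:=z_i\cdot w^{(i)}=k_i\cdot u^{(i)},\qquad \eps:=\max_i\|P_iz_i\| .
\]
Call the sample \emph{regular} if $K\succeq I/2$ and $\max_i\|z_i\|^2\le2$. In
that case every subsample is regular, $r_i^2\in[1/2,2]$, $\|w\|^2\le2n$ and
$\eps\le\sqrt2\max_i\|k_i\|$. Let $u_{-i}$ be $u$ without coordinate $i$. The
rows $j\ne i$ of $Ku=\one$ give $u^{(i)}=u_{-i}+u_i(K^{(i)})^{-1}k_i$.
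Substituting this into row $i$, we get
\begin{equation}\label{e:loo}
u_i=\frac{1-g_i}{r_i^2},\qquad \|u^{(i)}-u_{-i}\|\le\sqrt2\,|u_i|\,\eps .
\end{equation}

The facts we need about $K$ are collected in the next lemma, which is proved in
Appendix~\ref{a:conc}.

\begin{lemma}\label{l:gram}
Let $\zeta:=C\sqrt{(n+\log(1/\delta))/p}$ for a large enough $C$, and suppose
$\zeta\le1/8$ and $\rho\le n/2$. With probability at least $1-\delta$,
\begin{equation}\label{e:Q}
\|QQ^\top-I\|\le\zeta\qquad\text{and}\qquad\|Q\mu\|\le\zeta\|\mu\| .
\end{equation}
On this event, for every labeling, the sample is regular and, for all $i$,
\begin{gather}
\|K-I\|\le\rho+2\zeta(1+\rho),\quad
\|k_i\|\le\frac{\rho}{\sqrt n}+2\zeta(1+\rho),\quad
\eps^2+|r_i^2-1|\le C\Big(\zeta+\frac\rho n\Big),\label{e:K}\\
|\mu\cdot w-\hat m|\le C\zeta,\quad
\Big|\frac{\|w\|^2}{n}-(1-\hat\theta\hat m)\Big|\le C\zeta,\quad
\|u-\one\|\le(|\hat m|+C\zeta)\sqrt n,\label{e:w}
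\end{gather}
where $\hat\theta:=\frac1n\sum_is_i$ and $\hat m:=\hat\theta\rho/(1+\rho)$. The
same bounds hold for every subsample, with $n$, $\rho$ and $\hat\theta$
computed from the subsample.
\end{lemma}

\begin{definition}
Let $M\ge2$. A regular sample is \emph{$M$-tame on the set of times $\cT$} in
either of the following cases:
\begin{enumerate}
\item[(I)] $\cT$ is the set of all $t\ge0$, and $u\in[1/M,M]^n$;
\item[(II)] $\cT=\{t:T_t\le M\}$, $u\in[-M,M]^n$ and $\|K\|\le2$.
\end{enumerate}
\end{definition}

Case (II) is needed only for Theorem~\ref{t:curve}. By \eqref{e:loo}, if the
sample is $M$-tame and $\eps\le c_M$, then each leave-one-out sample is
$2M$-tame in the same case.

The key lemma is deterministic. It says that the losses follow their logistic
curves, provided each example has small inner product with the path $D^{(i)}$
computed without it.

\begin{lemma}\label{l:key}
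Suppose the sample is $M$-tame on $\cT$, $\eps+\alpha\le c_M$, and
$\psi:=\max_i\sup_{t\in\cT}|z_i\cdot D_t^{(i)}|\le M$. Then for all $i$ and all
$t\in\cT$,
\[
\Big|\log\frac{T_t\,L_i(t)}{F(T_t,u_i)}\Big|
\le2\psi+C_M\big(\eps^2+\alpha+|r_i^2-1|\,|u_i-1|\big).
\]
\end{lemma}

The supremum in $\psi$ may range over infinitely many times. We can control it
because the path has small diameter and polynomial length.

\begin{lemma}\label{l:path}
If the sample is $M$-tame on $\cT$, then
\[
\sup_{t\in\cT}\|D_t\|\le C_M\|u-\one\|,\qquad
\sum_{t:\,t+1\in\cT}\|D_{t+1}-D_t\|\le C_M\,n^{3/2}\|u-\one\| .
\]
For any regular sample, $A_\infty=\max_iu_i/\min_iu_i$ if all $u_i$ are
positive, and $A_\infty=\infty$ otherwise.
\end{lemma}

\begin{lemma}\label{l:chain}
Under oblivious noise, with probability at least $1-\delta$, the following
holds for every $i$ whose leave-one-out sample is $M$-tame on $\cT$:
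\[
\sup_{t\in\cT}|q_i\cdot D^{(i)}_t|
\le C_M\|u^{(i)}-\one\|\sqrt{\log(n/\delta)/p}.
\]
\end{lemma}

Lemma~\ref{l:chain} is deduced from Lemma~\ref{l:path} in
Appendix~\ref{a:conc}. We first show how the lemmas give the theorem.

\begin{proof}[Proof of Theorem~\ref{t:main}]
We use three events, each with failure probability $\delta/3$. The first is
that of Lemma~\ref{l:gram}, where $\zeta\le C\omega$. On it, $\eps$,
$|r_i^2-1|$, $|\mu\cdot w^{(i)}|$ and $\|u^{(i)}-\one\|/\sqrt n$ are all at
most $C\omega$.

The second is that
$|q_i\cdot w^{(i)}|\le C\|w^{(i)}\|\sqrt{\log(n/\delta)/p}$ for all $i$. It has
the required probability because $q_i$ is independent of $w^{(i)}$. Together
these give $|g_i|\le C\omega$, so $|u_i-1|\le C\omega$ by \eqref{e:loo}. For
small $c$, the sample and its leave-one-out samples are therefore $2$-tame in
case (I).

The third event is that of Lemma~\ref{l:chain}. With Lemma~\ref{l:path} it
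gives
\[
|z_i\cdot D_t^{(i)}|\le\|\mu\|\,\|D_t^{(i)}\|+|q_i\cdot D_t^{(i)}|
\le C\sqrt\rho\,\omega+C\omega^2\le C\omega^{3/2}.
\]
Lemma~\ref{l:key} now gives the bound on $L_i(t)$. Finally,
$A_\infty=\max u_i/\min u_i$, and \eqref{e:taylor} shows that
$F(T,\max u_i)/F(T,\min u_i)\le A_\infty e^{C\omega^2}$ for all $T$.
\end{proof}

The proofs of Lemmas~\ref{l:key} and~\ref{l:path} use two facts about regular
samples. The first, proved in Appendix~\ref{a:loss}, is
\begin{equation}\label{e:R}
R(v_t)\le\min\{n,\;8n/T_t\}.
\end{equation}
The second is that the gradient step $\cG(v):=v-\alpha\nabla R(v)$ contracts.

\begin{lemma}\label{l:contract}
Let the sample be regular. Suppose $\Delta:=v-\hat v$ lies in the span of the
$z_j$, and $\alpha(R(v)+R(\hat v))\le1$. Then
$\Delta':=\cG(v)-\cG(\hat v)$ satisfies
\[
\|\Delta'\|\le\Big(1-\frac{\alpha\min_je^{-z_j\cdot\hat v}}{2+3\|\Delta\|}\Big)\|\Delta\|,
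\qquad
\|\Delta'-\Delta\|\le\alpha\big(R(v)+R(\hat v)\big)\|\Delta\| .
\]
\end{lemma}
\begin{proof}
We have $\Delta'=(I-\alpha H)\Delta$, where $H=\sum_j\ell_jz_jz_j^\top$ and
$\ell_j=\int_0^1e^{-z_j\cdot(\hat v+\sigma\Delta)}d\sigma$. By convexity
$\sum_j\ell_j\le(R(v)+R(\hat v))/2$, so $\|H\|\le R(v)+R(\hat v)$. The
inequality $(1-e^{-b})/b\ge1/(1+|b|)$ gives
$\ell_j\ge e^{-z_j\cdot\hat v}/(1+\sqrt2\|\Delta\|)$. On the span of the $z_j$
we have $H\succeq\frac12(\min_j\ell_j)I$, and both claims follow.
\end{proof}

\subsection{Proof of Lemma~\ref{l:path}}
\emph{Case (I).} Let $v_t^*:=(\log T_t)w-Z^\top K^{-1}\log u$, with the
logarithm taken coordinatewise. Its losses are $u_j/T_t$, so
$R(v^*_t)\le2n/T_t$ and
\[
\cG(v_t^*)=v_t^*+(\alpha/T_t)w=v^*_{t+1}.
\]
Thus $v^*$ is an exact run of gradient descent. Let $\Delta_t:=v_t-v_t^*$. Then
$D_t=\Delta_t-\Delta_0$ and
$\|\Delta_0\|\le\sqrt2\|\log u\|\le C_M\|u-\one\|\le C_M\sqrt n$. By
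Lemma~\ref{l:contract} and \eqref{e:R}, $\|\Delta_t\|$ is nonincreasing, and
\[
\|\Delta_t\|-\|\Delta_{t+1}\|\ge\frac{\alpha\|\Delta_t\|}{C_M\sqrt n\,T_t},
\qquad
\|\Delta_{t+1}-\Delta_t\|\le\frac{10n\alpha\|\Delta_t\|}{T_t}.
\]
Hence
$\|\Delta_{t+1}-\Delta_t\|\le C_Mn^{3/2}(\|\Delta_t\|-\|\Delta_{t+1}\|)$, and
the sum telescopes.

\emph{Case (II).} Let $\hat v_t:=(\log T_t)w$, whose losses all equal $1/T_t$.
Then $\cG(\hat v_t)-\hat v_{t+1}=(\alpha/T_t)Z^\top(\one-u)$. By
Lemma~\ref{l:contract}, $\|D_t\|\le\sqrt2\|u-\one\|\log T_t$ and
\[
\|D_{t+1}-D_t\|\le(\alpha/T_t)\big(9n\|D_t\|+\sqrt2\|u-\one\|\big).
\]
The factors $\alpha/T_t$ sum to at most $\log M$, which gives both bounds.

\emph{The limit.} If all $u_i$ are positive, case (I) holds for some $M$. Since
$\sum_t\alpha/T_t=\infty$, we get $\Delta_t\to0$, and so $T_tL_i(t)\to u_i$.
Conversely, suppose $A_t\le B$ for all $t$. By \eqref{e:R}, the margins satisfy
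$Ka_t=\lambda_t\one+O(1)$ with $\lambda_t\to\infty$, so $a_t/\lambda_t\to u$.
As $a_{t,i}\ge a_{t,j}/B$, we get $u_i\ge u_j/B$ for all $i,j$. Since
$\one\cdot u>0$, every $u_i$ is positive. \qed

\subsection{Proof of Lemma~\ref{l:key}}
In both cases of tameness there is $B_0=B_0(M)$ such that
$F(T^{b},u_i)\in[1/B_0,B_0]$ whenever $T=T_t$, $t\in\cT$ and $b\in[1/2,2]$. Let
$B:=e^{2M+1}B_0$. We show by induction on $t\in\cT$ that, for all $i$,
\begin{equation}\label{e:ind}
\big|\log\big(T_tL_i(t)/F(T_t^{r_i^2},u_i)\big)\big|\le2\psi+C_M(\eps^2+\alpha).
\end{equation}
For small $c_M$, this implies $1/B\le T_tL_i(t)\le B$. The case $t=0$ is
trivial. Assume \eqref{e:ind} at all times $t'<t$, fix $i$, and write $r=r_i$.

\emph{The two runs stay close on the span of the other examples.} Let
$E_{t'}:=P_iv_{t'}-v^{(i)}_{t'}$. The examples $j\ne i$ have the same losses at
$P_iv_{t'}$ as at $v_{t'}$. Therefore
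\[
P_iv_{t'+1}=\cG^{(i)}(P_iv_{t'})+\alpha L_i(t')P_iz_i .
\]
If $t'<t$ and $\|E_{t'}\|\le1$, then Lemma~\ref{l:contract}, applied to the
leave-one-out sample with $\hat v=P_iv_{t'}$, gives
\[
\|E_{t'+1}\|\le\Big(1-\frac{\alpha}{5BT_{t'}}\Big)\|E_{t'}\|
+\frac{\alpha B\eps}{T_{t'}} .
\]
We have $E_0=0$, and $5B^2\eps\le1$ for small $c_M$. It follows that
$\|E_{t'}\|\le5B^2\eps$ for all $t'\le t$.

\emph{A scalar recursion.} Splitting $z_i$ into $z_i-P_iz_i$ and $P_iz_i$ gives
\[
z_i\cdot v_{t'}=r^2a_{t',i}+g_i\log T_{t'}+z_i\cdot D_{t'}^{(i)}+P_iz_i\cdot E_{t'} .
\]
The last two terms total at most $\chi:=\psi+5B^2\eps^2$ in absolute value.
Write $e^{\pm\chi}$ for a factor in $[e^{-\chi},e^\chi]$, and put
$b_{t'}:=\exp(r^2a_{t',i})$. Since $1-g_i=r^2u_i$,
\begin{equation}\label{e:Lb}
T_{t'}L_i(t')=e^{\pm\chi}\,T_{t'}^{r^2u_i}/b_{t'}\qquad(t'\le t).
\end{equation}
For $t'<t$ we have $\alpha r^2L_i(t')\le2\alpha B$, and so
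\begin{align*}
b_{t'+1}-b_{t'}=b_{t'}\big(e^{\alpha r^2L_i(t')}-1\big)
&=e^{\pm(\chi+2\alpha B)}\,r^2\,\frac{\alpha}{T_{t'}}\,T_{t'}^{r^2u_i}\\
&=e^{\pm(\chi+2\alpha B+2\alpha M)}\,
r^2\int_{\log T_{t'}}^{\log T_{t'+1}}e^{r^2u_i\sigma}\,d\sigma .
\end{align*}
Summing, and using $b_0=1$ and \eqref{e:F}, we find
$b_t=e^{\pm(\chi+2\alpha B+2\alpha M)}\,T_t^{r^2u_i}/F(T_t^{r^2},u_i)$. With
\eqref{e:Lb}, this proves \eqref{e:ind} at time $t$.

\emph{Removing $r$.} Integrate \eqref{e:ode} between $\log T$ and $r^2\log T$.
In case (I) this gives
\[
|\log F(T^{r^2},u_i)-\log F(T,u_i)|
\le B_0\,|r^2-1|\,|u_i-1|\,T^{-1/(2M)}\log T\le C_M|r^2-1|\,|u_i-1| .
\]
In case (II) the final bound holds because $T\le M$ and $|u_i|\le M$. \qed

\section{Proofs of Theorems~\ref{t:curve} and~\ref{t:signal}}
From now on the data are Gaussian, so $q_i\sim\mathsf N(0,I/p)$ after
rescaling. We apply Lemmas~\ref{l:gram} and~\ref{l:chain} with $\delta=1/n$,
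so $\zeta\asymp\sqrt{n/p}\to0$. By \eqref{e:K}, $\eps\to0$ and $r_i^2\to1$
uniformly in $i$. It remains to locate the extreme values of $g_i$.

\begin{lemma}\label{l:ext}
In the setting of Theorem~\ref{t:signal}, let $\varsigma:=\Gamma(1-m)$. Then
$\max_i|g_i-s_im|\le(1+o(1))\varsigma+o(1)$. Under random flips, the largest
and the smallest $g_i$ among clean examples are
$m\pm(1+o(1))\varsigma+o(1)$.
\end{lemma}
\begin{proof}
We have $\hat\theta\to\theta$. So \eqref{e:w} gives, uniformly in $i$,
\[
g_i=s_im+y_iq_i\cdot w^{(i)}+o(1),\qquad\|w^{(i)}\|^2=n(1-\theta m+o(1)),
\]
where $1-\theta m\ge1-\theta^2>0$. Given the other examples,
$q_i\cdot w^{(i)}$ is $\mathsf N(0,\|w^{(i)}\|^2/p)$. A standard normal exceeds
$\sqrt{2\log n}$ in absolute value with probability $o(1/n)$, so a union bound
proves the first claim.

For the second, let $J:=\{1,\dots,\lceil n/\log n\rceil\}$, and let $w^J$ be
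the vector $w$ computed without the examples in $J$. For $i\in J$, $w^J$ is the
projection of $w^{(i)}$ onto the span of $\{z_j:j\notin J\}$. Hence, by
\eqref{e:w},
\[
\|w^{(i)}-w^J\|^2=\|w^{(i)}\|^2-\|w^J\|^2=o(n).
\]
The difference $w^{(i)}-w^J$ is independent of $q_i$, so
$\max_{i\in J}|q_i\cdot(w^{(i)}-w^J)|=o(\varsigma)$. Under random flips, given
$w^J$ and all labels, the variables $y_iq_i\cdot w^J$ with $i\in J$ are i.i.d.\
$\mathsf N(0,\|w^J\|^2/p)$. With high probability at least half of $J$ is
clean. The extremes over those examples are therefore
$\pm(1+o(1))\varsigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:curve}]
Here $m\to0$ and $\varsigma\to\gamma$. By Lemma~\ref{l:ext} and \eqref{e:loo},
$\max u_i\to1+\gamma$ and $\min u_i\to1-\gamma$. For large enough $M$ the
sample is thus $M$-tame in case (II), and also in case (I) if $\gamma<1$. By
\eqref{e:w}, $\|u^{(i)}-\one\|=o(\sqrt n)$ uniformly in $i$, so
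Lemmas~\ref{l:path} and~\ref{l:chain} give $\psi\to0$. By Lemma~\ref{l:key},
$T_tL_i(t)=(1+o(1))F(T_t,u_i)$ uniformly over $i$ and $t\in\cT$.

The function $F$ is nondecreasing in $u$. By \eqref{e:F}, the derivative
$\partial_u\log F$ is bounded on the range of $(T,u)$ in either case. The
formula for $A_t$ follows. If $\gamma<1$, then
$1-\gamma\le F(T,1-\gamma)\le F(T,1+\gamma)\le1+\gamma$, and the outer
inequalities become equalities as $T\to\infty$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:signal}]
Note that $1-m\ge2\eta$. If $\liminf\Gamma>1$ and the flips are random,
Lemma~\ref{l:ext} gives an example with $g_i>1$. Then $u_i<0$, and
$A_\infty=\infty$ by Lemma~\ref{l:path}.

Suppose $\limsup\Gamma<1$, and let constants depend on $\eta$ and on this
limit. Lemma~\ref{l:ext} gives $2\eta(1-\Gamma)-o(1)\le u_i\le2+o(1)$. So the
sample and its leave-one-out samples are $M$-tame in case (I) for a constant
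$M$, and $\|D_t^{(i)}\|\le C\sqrt n$. Since $n\log n/p$ is bounded,
Lemma~\ref{l:chain} gives $|q_i\cdot D_t^{(i)}|\le C$.

We also need to bound $\mu\cdot D$ for $D=D_t^{(i)}$, and the Cauchy--Schwarz
inequality is too weak when $\rho$ is large. By \eqref{e:R} for the
leave-one-out run, $\sum_{j\ne i}e^{-z_j\cdot D}\le8n$. Let
$J_\pm:=\{j\ne i:s_j=\pm1\}$. With high probability both sets have at least
$\eta n/2$ elements. Jensen's inequality then gives
\[
-\log\frac{16}{\eta}\le\frac1{|J_\pm|}\sum_{j\in J_\pm}z_j\cdot D
\le\pm\,\mu\cdot D+\frac{\|Q\|\,\|D\|}{\sqrt{|J_\pm|}}\le\pm\,\mu\cdot D+C .
\]
Using both signs, $|\mu\cdot D|\le C$. Hence $\psi\le C$. After enlarging $M$,
Lemma~\ref{l:key} bounds $T_tL_i(t)$ above and below by positive constants.
\end{proof}

\section{Proofs of Theorems~\ref{t:over} and~\ref{t:all}}
Let $\xi_i:=\ty_iq_i$. These vectors are i.i.d.\ $\mathsf N(0,I/p)$, and
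$z_i=s_i(\mu+\xi_i)$. The adversary chooses the set $S:=\{i:s_i=-1\}$.
Lemma~\ref{l:chain} is no longer available. For Theorem~\ref{t:over} we use the
following deterministic bound instead.

\begin{lemma}\label{l:ansatz}
Suppose the sample is $M$-tame in case (I). Let $F_t:=(F(T_t,u_j))_{j\le n}$
and $\hat v_t:=(\log T_t)w-Z^\top K^{-1}\log F_t$. Then for all $t$,
\[
\|v_t-\hat v_t\|\le C_M(\|K-I\|+\alpha)\,\|u-\one\| .
\]
\end{lemma}
\begin{proof}
The losses of $\hat v_t$ are $F_t/T_t$, so
$R(\hat v_t)\le\sum_j(1+u_j)\le3n$. Also $\hat v_0=0$. Put $h_t:=\alpha/T_t$.
By \eqref{e:ode} and the identity $KF_t=\one+K(F_t-u)$,
\[
Z\big(\cG(\hat v_t)-\hat v_{t+1}\big)=h_t(K-I)(F_t-u)
+\int_{\log T_t}^{\log T_{t+1}}\big(F_t-F(e^\sigma,u)\big)\,d\sigma .
\]
By \eqref{e:ode} again, the integrand has norm at most $\alpha M\|F_t-u\|$, and
$\|F_t-u\|\le MT_t^{-1/M}\|u-\one\|$. Hence
\[
\|\cG(\hat v_t)-\hat v_{t+1}\|
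\le C_M\,h_tT_t^{-1/M}(\|K-I\|+\alpha)\|u-\one\| .
\]
By Lemma~\ref{l:contract}, $\|v_t-\hat v_t\|$ is at most the sum of these
errors. Finally, $\sum_th_tT_t^{-1/M}\le2\int_0^\infty e^{-\sigma/M}d\sigma=2M$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:over}}
Let $\beta:=n^{3/2}/p\asymp\zeta^2\sqrt n$, and let implied constants depend on
$M$. The assumption on $\mu$ says that $\rho=O(\zeta)$. So by
Lemma~\ref{l:gram}, for every labeling,
\begin{equation}\label{e:small}
\|K-I\|=O(\zeta),\qquad\|k_i\|=O(\zeta),\qquad\|u-\one\|=O(\zeta\sqrt n).
\end{equation}

\paragraph{Part (a).} By \eqref{e:small}, some $u_j$ equals $1+O(\zeta)$. If
$A_\infty\le M$, Lemma~\ref{l:path} then shows that the sample is $2M$-tame in
case (I). By Lemma~\ref{l:ansatz},
$|\log(T_tL_i(t)/F(T_t,u_i))|\le C_M\beta+o(1)$ for all $i$ and $t$. Moreover,
\[
\frac{\max_iF(T,u_i)}{\min_iF(T,u_i)}
\le\frac{\max\{1,\max_iu_i\}}{\min\{1,\min_iu_i\}}=(1+O(\zeta))A_\infty .
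\]
Combining the two bounds proves (a).

\paragraph{Part (b).} We keep $s_1=1$ and write $s=(s_2,\dots,s_n)$. At the
start of training, the other examples push the margin of example $1$ at rate
$f:=k_1\cdot\one$. At the end they push it at rate about $g_1$. We choose $s$
so that $g_1$ is small and $f$ is of order $\beta$.

Let $G$ be the Gram matrix of $(\mu+\xi_j)_{j\ge2}$, and let
$\tilde k:=((\mu+\xi_j)\cdot(\mu+\xi_1))_{j\ge2}$. Writing $\circ$ for the
coordinatewise product,
\[
f=\tilde k\cdot s,\qquad g_1=\tilde k\cdot G^{-1}s,\qquad
u^{(1)}=s\circ G^{-1}s .
\]

\emph{Step 1: a representation of $G$.} Condition on $\xi_1$. Choose
orthonormal vectors $e_0,e_1$ such that $\mu=\lambda e_0/\sqrt p$ with
$\lambda\ge0$, $\xi_1\in\mathrm{span}(e_0,e_1)$ and $\xi_1\cdot e_1\ge0$. By
assumption $\lambda^2=O(\sqrt{p/n})$. Extend $e_0,e_1$ to an orthonormal basis.
In this basis the matrix with rows $\sqrt p\,\xi_j$, $j\ge2$, is
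$(\bb,\bc,W)$, where $\bb,\bc\in\R^{n-1}$ and all entries are i.i.d.\ standard
normal.

Let $\hat\bc:=\bc/\|\bc\|$, $\Pi:=I-\hat\bc\hat\bc^\top$ and
$\ell:=\|W^\top\hat\bc\|$. Given $\bc$, the matrix $\Pi W$ is independent of
$W^\top\hat\bc$. Rotating the remaining basis vectors so that the first points
along $W^\top\hat\bc$ gives
\begin{equation}\label{e:G}
pG=(\lambda\one+\bb)(\lambda\one+\bb)^\top+\bc\bc^\top
+(\ell\hat\bc+\Pi\bd)(\ell\hat\bc+\Pi\bd)^\top+\Pi\tilde W\tilde W^\top\Pi .
\end{equation}
Here, after enlarging the probability space, the vector $\bd$ and the matrix
$\tilde W$ have i.i.d.\ standard normal entries, and
$\xi_1,\bb,\bc,\ell,\bd,\tilde W$ are independent.

We have $(\mu+\xi_1)\cdot e_0=O_P((\lambda+1)/\sqrt p)$ and
$\xi_1\cdot e_1\to1$. We also have
$(\lambda\one+\bb)\cdot\hat\bc=O_P(\lambda+1)$, $\ell^2=p+O_P(\sqrt p)$ and
$(\lambda+1)^2=o(\sqrt p)$. Hence, with errors in Euclidean norm,
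\[
\tilde k=\bc/\sqrt p+o(\zeta),\qquad(G-I)\hat\bc=\bd/\sqrt p+o(\zeta).
\]
By \eqref{e:small}, $I-G^{-1}=G-I+O(\zeta^2)$ in operator norm. So, uniformly
over $s\in\{\pm1\}^{n-1}$,
\begin{equation}\label{e:fg}
g_1=\frac n{\sqrt p}\Big(\frac{\bc\cdot s}{n}+o(1)\Big),\qquad
f-g_1=\beta\Big(\frac{\bd\cdot s}{n}+o(1)\Big).
\end{equation}

\emph{Step 2: a chain of labelings.} Let $h>2/3$ be the upper
$(\eta/2)$-quantile of the standard normal. Put
\[
S_0:=\{j:\bd_j<-h\},\qquad S_\pm:=\{j\in S_0:\pm\bc_j>0\}.
\]
Pass from $S_+$ up to $S_0$, and then down to $S_-$, one index at a time. This
is a chain of at most $n$ sets, determined by $(\bc,\bd)$. By the law of large
numbers, each has between $(\eta/4-o(1))n$ and $\eta n$ elements. For each of
them,
\[
\bd\cdot s=\sum_j\bd_j-2\sum_{j\in S}\bd_j\ge(\eta/3-o(1))\,n .
\]
At the ends $S_\pm$ of the chain, $\bc\cdot s/n\to\mp\eta/\sqrt{2\pi}$. So by
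\eqref{e:fg}, $g_1$ changes sign along the chain. One step changes $g_1$ by at
most $2\|G^{-1}\tilde k\|=O(\zeta)$. Hence some labeling in the chain has
\begin{equation}\label{e:chosen}
g_1=O(\zeta)\qquad\text{and}\qquad f\ge(\eta/3-o(1))\beta-o(1).
\end{equation}

\emph{Step 3: the final ratio.} We claim that
$\|u^{(1)}-\one\|_\infty=O(\zeta\sqrt{\log n})$ for all labelings in the chain.
Condition on everything except $\tilde W$, and let
$V:=\mathrm{span}(\one,\bb,\bc,\bd)$. With high probability these four vectors,
divided by $\sqrt n$, are nearly orthonormal and have entries
$O(\sqrt{\log n/n})$. Then every unit vector in $V$ has entries
$O(\sqrt{\log n/n})$.

Let $N:=G^{-1}-I$, so $\|N\|=O(\zeta)$ and
$\|u^{(1)}-\one\|_\infty=\|Ns\|_\infty$. By \eqref{e:G}, the conditional law of
$N$ is invariant under conjugation by orthogonal maps that fix $V$ pointwise.
Fix $s$ in the chain, and write $s=s'+s''$ with $s'\in V$ and $s''\perp V$.
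Then $\|s''\|_\infty=O(\sqrt{\log n})$. By the invariance:
\begin{itemize}
\item $Ns'$ is the sum of a vector in $V$ and a spherically symmetric vector in
$V^\perp$;
\item $Ns''$ is the sum of a vector in $V$, a multiple $O(\zeta)s''$, and a
spherically symmetric vector in the orthogonal complement of $V$ and $s''$.
\end{itemize}
Each piece has Euclidean norm $O(\zeta\sqrt n)$. A uniform unit vector in a
subspace of codimension at most $5$ has all entries $O(\sqrt{\log n/n})$ with
probability at least $1-n^{-2}$. A union bound over the chain proves the claim.

Now take the labeling in \eqref{e:chosen}. Since $\zeta\sqrt{\log n}\to0$,
the claim and \eqref{e:loo} give $\|u-\one\|_\infty\to0$. Thus $A_\infty\to1$.

\emph{Step 4: the overshoot.} Let $t$ be the first time with $T:=T_t\ge2$, so
$T\to2$. By Lemma~\ref{l:ansatz}, \eqref{e:taylor} and \eqref{e:small},
\[
a_t=(\log T)\,u-(1-1/T)(u-\one)+e,\qquad\|e\|=o(\zeta\sqrt n).
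\]
We have $a_{t,1}\ge0$, $k_1\cdot u_{-1}=1-\|z_1\|^2u_1=o(1)$ and
$\|k_1\|\,\|e\|=o(\beta)$. Therefore
\[
z_1\cdot v_t\ge k_1\cdot(a_t)_{-1}\ge(1-1/T)f-o(\beta)-o(1)
\ge(\eta/6-o(1))\beta-o(1).
\]
On the other hand, $\|Ka_t-(\log T)\one\|=O(\zeta\sqrt n)$, so some example has
margin $\log2+o(1)$. Hence $A_t\ge\frac13e^{\eta\beta/7}$ with high
probability. \qed

\subsection{Proof of Theorem~\ref{t:all}}
Here $\zeta\asymp n^{-1/2}$, and all estimates are uniform over labelings and
indices. Lemma~\ref{l:gram} gives $\eps+\|k_i\|=O(n^{-1/2})$ and
$\|u^{(i)}-\one\|=o(\sqrt n)$. So $g_i=k_i\cdot\one+o(1)$.

By \eqref{e:Q}, the terms of $k_i\cdot\one$ that involve $\mu$ total at most
$\rho+2n\zeta\|\mu\|=o(1)$ in absolute value. A Gaussian tail bound gives
$\max_i|\sum_{j\ne i}\xi_i\cdot\xi_j|=O(\sqrt{n\log n/p})=o(1)$. Thus
\begin{equation}\label{e:g}
g_i=-2s_i\sum_{j\in S\setminus\{i\}}\xi_i\cdot\xi_j+o(1),\qquad
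u_i=1-g_i+o(1).
\end{equation}

Let $h\ge0$ be the upper $\eta$-quantile of a standard normal $X$, so that
$\eta h+\E(X-h)_+=\varphi_\eta$. Fix $i\ne l$. For a unit vector
$e\in\mathrm{span}(\xi_i,\xi_l)$, put $X_j:=\sqrt p\,\xi_j\cdot e$. Then
\[
\sum_{j\in S\setminus\{i,l\}}X_j\le\eta nh+\sum_{j\ne i,l}(X_j-h)_+
=(\varphi_\eta+o(1))\,n .
\]
To see that the last step is uniform in $(i,l,e)$, condition on $\xi_i,\xi_l$.
The projections of the other $\sqrt p\,\xi_j$ onto their span are i.i.d.\
standard Gaussians in the plane. For any fixed tolerance, Gaussian
concentration and a finite net of the circle give failure probability
$e^{-\Omega(n)}$, which allows a union bound over pairs.

By \eqref{e:Q}, $\xi_i$ and $\xi_l$ are orthonormal up to $o(1)$. So
\eqref{e:g} shows that every pair $(g_i,g_l)$ lies in the centered disc of
radius $\Lambda+o(1)$. Conversely, let $(b_1,b_2)$ be a fixed unit vector. Flip
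the $\lfloor\eta n\rfloor$ indices $j\ge3$ with the smallest values of
$\xi_j\cdot(b_1\xi_1+b_2\xi_2)$. By the law of large numbers,
$(g_1,g_2)\to\Lambda(b_1,b_2)$.

If $\Lambda>1$, the choice $(b_1,b_2)=(1,0)$ makes $u_1<0$, so
$A_\infty=\infty$.

If $\Lambda<1$, every admissible labeling is $M$-tame in case (I) for a fixed
$M$. By Lemma~\ref{l:path}, $\psi\le\eps\sup_{i,t}\|D_t^{(i)}\|=o(1)$. By
Lemma~\ref{l:key}, $T_tL_i(t)$ lies between $1$ and $u_i$, up to a factor
$1+o(1)$. Hence $A^*\le A+o(1)$, where
\[
A:=\max\Big\{\frac{1-g'}{1-g}:\ g^2+g'^2\le\Lambda^2\Big\}.
\]
The construction above, together with $A_\infty\ge u_2/u_1$, gives
$A^*\ge A-o(1)$. The line $Ag-g'=A-1$ is tangent to the disc, so
$(A-1)^2=\Lambda^2(A^2+1)$. The larger root is the stated limit. \qed

\section{Additional Related Work}
\label{s:related}
The expansion of the iterates as $w\log t$ plus an offset determined by the
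dual variables is due to Soudry et al.\ \cite{SHNGS}. Our exact run $v^*$ is a
discrete version of it. The first identity in \eqref{e:loo} is the
leave-one-out criterion for proliferation from \cite{HMX}, and the removal of a
block of examples in Lemma~\ref{l:ext} follows \cite{ASH}. Leave-one-out
arguments were developed for high-dimensional estimators in \cite{EBBLY} and
for gradient descent trajectories in \cite{MWCC}. The representation
\eqref{e:G} is the first step of the classical bidiagonalization of a Gaussian
matrix \cite{Sil}.

As $\alpha\to0$, the normalized losses $U_i=TL_i$ solve the Lotka--Volterra
system $dU_i/d\log T=U_i(1-(KU)_i)$. Proliferation corresponds to feasibility
of its equilibrium, for which Bizeul and Najim \cite{BN} found a
$\sqrt{2\log n}$ threshold when the interactions are independent. Buna, Liu and
Rebeschini \cite{BLR} study finite training times on noisy Gaussian mixtures.
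They bound the risk of an early-stopped iterate, rather than individual losses.

\section{Discussion}
When the noise is fixed before the sample is drawn, the final dual variables
determine the course of every loss, and order $n\log n$ dimensions keep the
losses balanced. When the noise may depend on the sample, the final dual
variables control the trajectory only for $p\gtrsim n^{3/2}$, and balance is
guaranteed only for $p\gtrsim n^2$.

Like the loss ratio lemma of \cite{CL}, our results are for the exponential
loss. The sharp constants are proved for Gaussian classes. For strong signals,
Theorem~\ref{t:signal} limits the overshoot only to a constant factor, and we
do not know whether that factor tends to $1$. It would also be interesting to
follow the threshold from $n\log n$ to $n^2$ as the number of adaptive flips
grows from $0$ to $\eta n$.

\appendix
\section{Concentration Inequalities}\label{a:conc}
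We use two standard results \cite[Theorems 2.8.1 and 8.1.6]{Ver}.
\begin{itemize}
\item \emph{Bernstein's inequality.} A sum of $N$ independent centered
variables of sub-exponential norm at most $1$ exceeds $C(\sqrt{Nb}+b)$ in
absolute value with probability at most $2e^{-b}$.
\item \emph{Dudley's inequality.} Suppose the increments of a process $(X_t)$
have sub-Gaussian norm at most $d(t,t')$, for a metric $d$ with covering
numbers $\mathcal N$. Then with probability at least $1-2e^{-b^2}$,
\[
\sup_{t,t'}|X_t-X_{t'}|\le
C\Big(\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr+b\cdot\mathrm{diam}\Big).
\]
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{l:gram}]
For a fixed unit vector $a\in\R^n$, $\|Q^\top a\|^2$ has mean $1$ and is a sum
of $p$ independent variables of sub-exponential norm at most $C/p$. Bernstein's
inequality and a union bound over a $1/4$-net of the sphere, of size at most
$9^n$, give the first bound in \eqref{e:Q}. The second follows from Bernstein's
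inequality applied to $\sum_i(q_i\cdot\mu)^2$. Both bounds pass to subsamples,
so it is enough to treat the full sample.

Let $s=(s_1,\dots,s_n)$ and $\bar K:=I+\|\mu\|^2ss^\top$, and write $\circ$ for
the coordinatewise product. Since $Z^\top a=(s\cdot a)\mu+Q^\top(y\circ a)$,
\[
|a^\top(K-\bar K)a|\le\zeta\|a\|^2+2\zeta\,|s\cdot a|\,\|\mu\|\,\|a\|
\le2\zeta\,a^\top\bar Ka .
\]
This gives regularity and $\|K-\bar K\|\le2\zeta(1+\rho)$. It also gives
$1-2\zeta\le r_i^2\le\|z_i\|^2\le(1+2\zeta)(1+\rho/n)$. As
$\|P_iz_i\|^2=\|z_i\|^2-r_i^2$, we obtain \eqref{e:K}.

Next, $u^\top\bar Ku\le\frac43\|w\|^2\le3n$. From
$w=(s\cdot u)\mu+Q^\top(y\circ u)$ and \eqref{e:Q}, we get $y\circ Qw=u+e$ with
$\|e\|\le C\zeta\sqrt n$. The equation $Zw=\one$ then reads
\[
u=\one-(\mu\cdot w)s-e .
\]
Consequently,
\[
\mu\cdot w=\|\mu\|^2\,s\cdot u+Q\mu\cdot(y\circ u)
=\rho(\hat\theta-\mu\cdot w)+O\big(\zeta(\rho+\sqrt\rho)\big),
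\]
so $\mu\cdot w=\hat m+O(\zeta)$. Substituting this into the formula for $u$,
and using $\|w\|^2=\one\cdot u$, gives the rest of \eqref{e:w}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:chain}]
Fix $i$ and condition on the other examples. They determine the path
$D^{(i)}$, and whether the leave-one-out sample is tame, and they are
independent of $q_i$. Suppose that sample is tame, and let
$\varrho:=C_M\|u^{(i)}-\one\|$. By Lemma~\ref{l:path}, the path starts at $0$,
stays within distance $\varrho$ of $0$, and has length at most
$n^{3/2}\varrho$.

Walk along the path, and select a new center whenever the distance from the
last center exceeds $r$. This shows that
$\mathcal N(r)\le1+n^{3/2}\varrho/r$ in the Euclidean metric, so the entropy
integral is at most $C\varrho\sqrt{\log n}$. Apply Dudley's inequality to
$X_t=\sqrt p\,q_i\cdot D_t^{(i)}/C$ with $b^2=\log(2n/\delta)$, and take a
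union bound over $i$.
\end{proof}

\section{Decreasing Loss}\label{a:loss}
We prove \eqref{e:R} for a regular sample. Suppose $R(v_t)\le n$, as holds for
$t=0$. One step changes each margin by at most $2\alpha R(v_t)\le1/2$. So along
the step $\|\nabla^2R\|\le2e^{1/2}n\le1/\alpha$, and therefore
\[
R(v_{t+1})\le R(v_t)-\tfrac\alpha2\|\nabla R(v_t)\|^2\le n .
\]
Since $-\nabla R(v)\cdot w=R(v)$ and $\|w\|^2\le2n$, we have
$\|\nabla R\|^2\ge R^2/(2n)$. Hence
$1/R(v_{t+1})\ge1/R(v_t)+\alpha/(4n)$. It follows that
$R(v_t)\le4n/(4+\alpha t)\le8n/T_t$.

\begin{thebibliography}{99}\small
\bibitem{ASH} N. Ardeshir, C. Sanford and D. Hsu. Support vector machines and
linear regression coincide with very high-dimensional features.
\emph{NeurIPS}, 2021.
\bibitem{BWT} T. Behnia, K. Wang and C. Thrampoulidis. On how to avoid
exacerbating spurious correlations when models are overparameterized.
\emph{ISIT}, 2022.
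\bibitem{BN} P. Bizeul and J. Najim. Positive solutions for large random linear
systems. \emph{Proc. AMS}, 2021.
\bibitem{BLR} A. Buna, S. X. Liu and P. Rebeschini. Minimax optimal
early-stopped gradient descent for Gaussian mixture classification.
arXiv:2608.06250, 2026.
\bibitem{CGB} Y. Cao, Q. Gu and M. Belkin. Risk bounds for over-parameterized
maximum margin classification on sub-Gaussian mixtures. \emph{NeurIPS}, 2021.
\bibitem{CL} N. S. Chatterji and P. M. Long. Finite-sample analysis of
interpolating linear classifiers in the overparameterized regime. \emph{JMLR},
2021. arXiv:2004.12019.
\bibitem{EBBLY} N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu. On
robust regression with high-dimensional predictors. \emph{PNAS}, 2013.
\bibitem{FCB} S. Frei, N. S. Chatterji and P. L. Bartlett. Benign overfitting
without linearity: neural network classifiers trained by gradient descent for
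noisy linear data. \emph{COLT}, 2022.
\bibitem{FVBSH} S. Frei, G. Vardi, P. L. Bartlett, N. Srebro and W. Hu.
Implicit bias in leaky ReLU networks trained on high-dimensional data.
\emph{ICLR}, 2023.
\bibitem{HVZ} I. Hashimoto, S. Volgushev and P. Zwiernik. Universality of
benign overfitting in binary linear classification. arXiv:2501.10538, 2025.
\bibitem{HMX} D. Hsu, V. Muthukumar and J. Xu. On the proliferation of support
vectors in high dimensions. \emph{AISTATS}, 2021.
\bibitem{LM} K.-W. Lai and V. Muthukumar. General loss functions lead to
(approximate) interpolation in high dimensions. arXiv:2303.07475, 2023.
\bibitem{MWCC} C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in
nonconvex statistical estimation. \emph{Found. Comput. Math.}, 2020.
\bibitem{MNSBHS} V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu
and A. Sahai. Classification vs regression in overparameterized regimes: does
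the loss function matter? \emph{JMLR}, 2021.
\bibitem{Sil} J. W. Silverstein. The smallest eigenvalue of a large dimensional
Wishart matrix. \emph{Ann. Probab.}, 1985.
\bibitem{SHNGS} D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro.
The implicit bias of gradient descent on separable data. \emph{JMLR}, 2018.
\bibitem{TCFB} A. Tsigler, L. F. O. Chamon, S. Frei and P. L. Bartlett. Benign
overfitting and the geometry of the ridge regression solution in binary
classification. arXiv:2503.07966, 2025.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge
University Press, 2018.
\bibitem{WT} K. Wang and C. Thrampoulidis. Binary classification of Gaussian
mixtures: abundance of support vectors, benign overfitting and regularization.
\emph{SIAM J. Math. Data Sci.}, 2022.
\bibitem{WCHH} K. A. Wang, N. S. Chatterji, S. Haque and T. Hashimoto. Is
importance weighting incompatible with interpolating classifiers? \emph{ICLR},
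2022.
\end{thebibliography}
\end{document}
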